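# Order-Optimal Synthesis of Least-Restrictive Memoryless Shields under a Risk Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless shield forbids a fixed set of state–action pairs, so that no controller behind it causes harm within $T$ steps with probability above $\varepsilon$. Baheri and Wei certify such shields from logs and choose one greedily, aiming to forbid as few of a reference agent's calls as possible. We determine how far this synthesis step can be improved in polynomial time, for explicitly given chains in which halting is always permitted. The greedy rule has no finite approximation ratio. A primal–dual rule returns a certified shield at most $T/\gamma$ times as restrictive as the best one certified at $(1-\gamma)\varepsilon$. For $T\ge2$, $\gamma\le1/2$ and $\varepsilon\le1/4$, this ratio is optimal up to an absolute constant unless P = NP, even if the kernel is known and the state records the time. There is also an absolute threshold near $1/T$. If a shield certified at $\varepsilon/2$ forbids $o(1/T)$ calls per episode, we find one certified at $\varepsilon$ that forbids $o(1)$. In contrast, fix a small $\xi>0$ and a sufficiently large $T$, and suppose a shield of risk at most $\xi$ forbids only $T^{-1+\xi}$ calls per episode. Even with two tools, it is NP-hard to find a shield of risk below $1-\xi$ that lets the reference agent finish unrefused with probability above $\xi$.

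## I. Introduction

A runtime filter for a tool-using agent has two jobs. It must keep the probability of irreversible harm below a budget, whichever model is issuing the calls. It must also let a well-behaved agent do its work. The first job alone is easy, since a filter that halts at once is safe.

Baheri and Wei [1] address the first job with a certificate computed from logs by robust value iteration. For the second they pose an optimization problem: among certified shields, keep as much as possible of the state–action occupancy of a reference policy. They solve it greedily and make no claim of optimality.

More logs tighten the certificate, but they do nothing about the loss incurred in the search. We therefore ask how close to least restrictive a polynomial-time synthesizer can get. When it is compared with shields that meet the budget with relative margin $\gamma$, the answer is a factor of order $T/\gamma$.

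**Contributions.** All results concern deterministic memoryless shields that always permit halting.

1. *A synthesizer with a guarantee.* It achieves ratio $T/\gamma$ for every $\gamma\in(0,1]$ at once, using one value iteration per forbidden pair. The greedy rule has no finite ratio even on five states (Sec. III).
2. *A matching lower bound.* For $\varepsilon\le(1-\gamma)^2$, every ratio $\alpha\ge1$ below $(T-1)/(8\ln\frac1{1-\gamma})-1$ is NP-hard to achieve. The hard chains record the time in the state and have many tools (Sec. IV).
3. *A threshold for two tools.* If a shield certified at half the budget has restriction $o(1/T)$, a useful shield can be found. With restriction $T^{-1+\xi}$ and $T$ large this is NP-hard, even if the risk may rise from $\xi$ to nearly $1-\xi$. Unless NP has quasi-polynomial algorithms, hardness persists with two successors per call and almost polynomial horizons (Sec. V).

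The Appendix contains the proofs.

**Relation to permissive synthesis and cut problems.** Dräger *et al.* [2] prove that exact permissive synthesis with arbitrary penalties is NP-hard, by reduction from Knapsack, and solve it by integer programming. Solver-based methods also exist for safe learning [3] and interval MDPs [4]. We know of no earlier horizon-dependent approximation bounds for the stochastic problem. Shields that track the history [5], [6] form a richer class, to which our lower bounds do not apply.

The closest results concern deterministic transitions, where the problem is directed length-bounded cut. Baier *et al.* [7] give an $O(T)$-approximation, and Lee [8] proves $\Omega(T)$ hardness by reduction from Unique Games. That hardness comes from the deadline: once the state records the time, the deterministic problem is a minimum cut. Theorem 2 holds in precisely this case, gains the factor $1/\gamma$ and does not use Unique Games. Moreover, our weights must be the occupancy of a policy in the same chain, and Theorem 3 bounds that policy's actual chance of finishing. Table I summarizes the comparison.

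Several ingredients are borrowed. The charging scheme is the local-ratio method of Bar-Yehuda and Even [9]. Both reductions start from the hardness of hypergraph vertex cover [10], [11]. The bypass in Sec. IV is a probabilistic analogue of the long edges in [8]. Products and expanders, used in Sec. V, are standard means of amplifying a gap.

| Work | Model | Weights | Efficient guarantee | Hardness |
|---|---|---|---|---|
| Baheri and Wei [1] | robust chain | occupancy | certified, no ratio | none |
| Dräger *et al.* [2] | stochastic game | arbitrary | none | exact optimum |
| Baier *et al.* [7], Lee [8] | graph with deadline | arbitrary | $O(T)$ | $\Omega(T)$, from Unique Games |
| This paper | robust chain | occupancy | $T/\gamma$ at margin $\gamma$ | $\Omega(T/\gamma)$ for $T\ge2$, $\gamma\le\frac12$, $\varepsilon\le\frac14$ |

**Table I.** This paper and the closest prior work.

## II. Shield Synthesis as an Optimization Problem

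### A. Chains, shields and certificates

We use the model of [1]. There are $n$ states, including an absorbing unsafe set $\mathcal S_u$, a safe absorbing sink $\bot$ and a safe absorbing goal $g$. The other states, among them the start $s_0$, are *live*. The actions are the *tools* and HALT, which leads to $\bot$. A *row* is a pair $r=(s,a)$ of a live state and a tool, and there are $R$ rows. Row $r$ has a true successor law $P_r$ and a nonempty compact uncertainty set $\mathcal C_r$.

We identify a shield with its set $F$ of forbidden rows. Put $\bar V_0^F=\mathbf 1_{\mathcal S_u}$, keep these values at absorbing states, and at live states set

$$
\bar V_t^F(s)=\max\Big\{0,\ \max_{a:(s,a)\notin F}\ \max_{q\in\mathcal C_{s,a}}\langle q,\bar V_{t-1}^F\rangle\Big\}. \tag{1}
$$

The *certificate* is $\bar v(F)=\bar V_T^F(s_0)$. With $\mathcal C_r=\{P_r\}$, the same recursion gives the *risk* $v(F)$. This is the largest probability of harm within $T$ steps over all controllers that respect $F$ [1, Lemma 1].

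### B. Measuring restriction

Fix a reference controller. Let $\rho(r)$ be the expected number of times it uses row $r$ in $T$ unshielded steps. The *restriction* of $F$ is $\rho(F)=\sum_{r\in F}\rho(r)$. Minimizing it is equivalent to maximizing the retained occupancy, the objective of [1]. Our ratios always refer to the restriction. Write

$$
\mathrm{OPT}(\varepsilon)=\min\{\rho(F):v(F)\le\varepsilon\},
$$

and define $\overline{\mathrm{OPT}}$ in the same way from $\bar v$.

Let $\mathrm{succ}(F)$ be the probability that the reference reaches $g$ within $T$ steps without proposing a row of $F$. By Markov's inequality,

$$
\mathrm{succ}(F)\ge\mathrm{succ}(\emptyset)-\rho(F). \tag{2}
$$

A synthesizer has *ratio $\alpha$ at margin $\gamma$* if its output always satisfies

$$
v(F)\le\varepsilon\qquad\text{and}\qquad\rho(F)\le\alpha\,\mathrm{OPT}((1-\gamma)\varepsilon). \tag{3}
$$

Inputs are explicit rational tables, with $T$ in unary. In our constructions, any row left unspecified leads to $\bot$ and is never used by the reference.

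## III. A Synthesizer with a Guarantee

### A. Why one removal at a time is too short a view

Algorithm 1 of [1] considers the riskiest tool at each state that those tools visit. It ranks first any removal that meets the budget, and otherwise ranks by risk reduction per unit cost. It commits the best removal that keeps the goal reachable.

**Proposition 1 (Failure of the greedy rule).** *There is a known five-state chain with $T=2$ on which, for every $\varepsilon\in[0,1)$, this rule returns $F$ with $\rho(F)=1$ and $\mathrm{succ}(F)=0$. Yet some shield $G$ has $v(G)=\rho(G)=0$ and $\mathrm{succ}(G)=1$.*

The chain has two equally harmful calls at one state. Removing either alone gains nothing, so the rule removes the useful call that leads to that state.

### B. Charging rows by blame

We instead score a row by how often it occurs on the way to harm. Suppose $\bar v(F)>0$. For each $t<T$ and live $s$, choose an action $a_t(s)$ and a successor law attaining $\bar V^F_{T-t}(s)$ in (1). These choices define a Markov chain; let $d_t$ be its law at time $t$. The *blame* of a row is its expected number of uses in this chain, conditional on harm:

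$$
b_F(s,a)=\frac1{\bar v(F)}\sum_{t<T}d_t(s)\,\mathbf 1[a_t(s)=a]\,\bar V^F_{T-t}(s). \tag{4}
$$

**Lemma 1 (Every safer shield carries blame).** *The blame $b_F$ vanishes on $F$ and has total between $1$ and $T$. Every shield $G$ satisfies*

$$
b_F(G)\ge1-\bar v(G)/\bar v(F).
$$

The synthesizer charges all rows in proportion to their blame. It forbids the first row whose weight is used up.

> **Algorithm 1. Shield synthesis by blame**
>
> 1. Set $F\leftarrow\emptyset$ and $w\leftarrow\rho$.
> 2. While $\bar v(F)>\varepsilon$:
>    - compute $b=b_F$ by (1) and (4);
>    - choose $r$ minimizing $w(r)/b(r)$ over rows with $b(r)>0$, and call the minimum $y$;
>    - set $w\leftarrow w-yb$ and $F\leftarrow F\cup\{r\}$.
> 3. Return $F$.

**Theorem 1 (Upper bound).** *For any weights $\rho\ge0$ and budget $\varepsilon\ge0$, Algorithm 1 stops within $R$ iterations. Its output satisfies $\bar v(F)\le\varepsilon$ and, for all $\gamma\in(0,1]$ simultaneously,*

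$$
\rho(F)\le\frac T\gamma\,\overline{\mathrm{OPT}}((1-\gamma)\varepsilon).
$$

*It runs in polynomial time if each $\mathcal C_r$ is a rational point, a face of the simplex, or such a face intersected with a rational $L_1$ ball centered in it.*

In particular, for a known kernel it has ratio $T/\gamma$ at margin $\gamma$. The guarantee also transfers to logs.

**Corollary 1 (Synthesis from logs).** *Adopt Assumptions 1–4 and the support condition of [1], and use its confidence sets at level $1-\delta$. Let $\mathcal M$ be the set of rows that miss their sample budgets, and let $\beta$ be the largest radius among the other rows. With probability at least $1-\delta$, the output has $v(F)\le\varepsilon$ and*

$$
\rho(F)\le\frac T\gamma\Big[\mathrm{OPT}\big((1-\gamma)\varepsilon-T\beta\big)+\rho(\mathcal M)\Big]
$$

*for every $\gamma\in(0,1]$ with $(1-\gamma)\varepsilon\ge T\beta$.*

Thus poorly covered rows matter only to the extent that the reference uses them.

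## IV. A Matching Lower Bound

Call a chain *clocked* if each live state can be occupied at only one time step. In such a chain, a shield gains nothing from being allowed to read the time.

**Theorem 2 (Lower bound on the ratio).** *Fix $T\ge2$, rational $\gamma\in(0,1)$, rational $\varepsilon\in(0,(1-\gamma)^2]$ and*

$$
1\le\alpha<\frac{T-1}{8\ln\frac1{1-\gamma}}-1.
$$

*Achieving ratio $\alpha$ at margin $\gamma$ is NP-hard. This holds for clocked chains with a known kernel and a stationary reference policy.*

For $\gamma\le1/2$ and $\varepsilon\le1/4$, the right-hand side is at least $(T-1)/(12\gamma)-1$. Algorithm 1 is therefore optimal up to an absolute constant in this range, unless P = NP. Letting $\gamma\to0$ also shows that the margin is needed. For fixed $T\ge2$ and rational $\varepsilon\in(0,1)$, every constant ratio against $\mathrm{OPT}(\varepsilon)$ itself is NP-hard.

*Proof sketch.* The route to harm has about $T/2$ stages. At each stage the controller names an edge of a hypergraph and is sent to a random vertex of it. The shield lowers the risk only by blocking a vertex cover. A slightly leaky bypass limits the benefit from any one stage, so the shield must block a cover in at least half of them. Each stage needs to remove only a fraction of order $\gamma/T$ of the risk. Edges can thus have size of order $T/\gamma$, and covers are hard to approximate within that factor.

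## V. A Threshold for Agents with Two Tools

Theorem 2 leaves two practical objections. Its chains have many tools, whereas the sandbox of [1] has five. Also, a large ratio is harmless if both restrictions are tiny. This section removes both objections.

Theorem 1 with $\gamma=1/2$, together with (2), gives the positive side.

**Corollary 2 (Below the threshold).** *Suppose some shield has certificate at most $\varepsilon/2$ and restriction at most $\kappa/T$. Then Algorithm 1 returns $F$ with $\bar v(F)\le\varepsilon$, $\rho(F)\le2\kappa$ and $\mathrm{succ}(F)\ge\mathrm{succ}(\emptyset)-2\kappa$.*

The exponent of $T$ in this hypothesis cannot be improved.

**Theorem 3 (Above the threshold).** *Fix rational $\xi\in(0,1/2)$. Consider chains with two tools, a known kernel and a stationary reference policy with $\mathrm{succ}(\emptyset)\ge1-\xi$. The task is to distinguish the following cases.*

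- *Good: some shield has $v(F)\le\xi$ and $\rho(F)\le T^{-1+\xi}$.*
- *Bad: every shield has $v(F)\ge1-\xi$ or $\mathrm{succ}(F)\le\xi$.*

*(a) For every sufficiently large fixed $T$, this task is NP-hard.*

*(b) Unless NP has deterministic quasi-polynomial-time algorithms, the task has no polynomial-time algorithm even when every row has at most two successors and $2^{(\log_2 n)^{1-\xi}}\le T\le n$.*

Take $\xi=0.01$. A shield may exist that holds every controller to a risk of 1% and almost never disturbs the reference. Unless P = NP, an efficient synthesizer cannot always find even a shield with risk below 99% that lets the reference finish unrefused more than 1% of the time. This is because $v(F)$ and $\mathrm{succ}(F)$ are computable in polynomial time, so such an output would distinguish the two cases.

In the bad case, (2) shows that every shield of risk below $1-\xi$ has restriction at least $1-2\xi$. Part (b) thus rules out ratios below $(1-2\xi)T^{1-\xi}$ at almost polynomial horizons. In particular, under its assumption no polylogarithmic ratio is achievable.

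Working from logs does not avoid these bounds. Polynomially many episodes of an efficient logging policy can be simulated from the kernel. Theorems 2 and 3(a) therefore apply to synthesizers that use such logs, provided NP ⊄ BPP.

*Proof sketch.* A position is a word of $j$ vertices of a hypergraph with edges of size $k$. The controller refreshes the letters in turn, choosing an edge from a short menu while nature picks a vertex of it. Each move carries a small hazard. If there is a small cover $C$, blocking the words in $C^j$ stops every controller after about $k^j$ rounds. These words have density at most $(2/k)^j$.

The main step is the converse. Without a small cover, a controller starting from almost any position can avoid any blocked set of density roughly $4^{-j}$, with certainty and for any prescribed number of moves (Lemma 3). The menus and the other overheads cost a factor exponential in $j$, but with a base independent of $k$. For large $k$ this factor is a small power of the horizon.

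## VI. Conclusion and Future Work

For memoryless shields with a safe halt, the greedy step of [1] can be replaced by a rule with ratio $T/\gamma$ at margin $\gamma$. For moderate margins and budgets, no polynomial-time rule improves on it by more than a constant unless P = NP. Two tools already make it hard to find a useful shield once the best restriction reaches $T^{-1+\xi}$.

These are worst-case statements and do not predict performance on the benchmarks of [1]. Three questions remain. Theorems 1 and 2 differ by a factor of about eight for small $\gamma$ and large $T$. The threshold is located only to within a factor $T^{\xi}$. Finally, the chains of Theorem 3 contain cycles, and we have not proved that theorem for clocked chains.

## Appendix: Proofs

### A. Results of Section III

**Proof of Proposition 1.** The states are $s_0$, $s_1$, $g$, $\bot$ and one unsafe state. At $s_0$, `read` leads to $s_1$, while `write` leads to $g$ with probability $0.01$ and otherwise to $\bot$. At $s_1$, `read` leads to $g$, while `write` and `delete` lead to the unsafe state. The reference always reads. Forbidding the two harmful rows gives $G$.

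The greedy candidates are $(s_0,\texttt{read})$ and one harmful row at $s_1$. Removing the latter leaves risk $1$. Removing the former gives risk $0$ and keeps $g$ reachable through `write`. The rule commits this removal and stops. ∎

**Proof of Lemma 1.** In the maximizing chain, the probability of harm given $s_t=s$ is $\bar V^F_{T-t}(s)$. This justifies the interpretation of (4). A harmful trajectory makes between $1$ and $T$ uses of rows, none of them in $F$, which proves the first claim.

Now modify the chain so that it halts whenever it would use a row of $G$. The modified chain uses only actions permitted by $G$, with laws from their uncertainty sets. By backward induction in (1), its probability of harm is at most $\bar v(G)$. That probability equals the probability, in the original chain, of harm without any use of $G$. Hence

$$
b_F(G)\ge\mathbb P[\text{some row of }G\text{ is used}\mid\text{harm}]\ge1-\bar v(G)/\bar v(F).\qquad∎
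$$

**Proof of Theorem 1.** Each iteration adds a new row, and forbidding all rows gives certificate $0$. So the algorithm stops within $R$ iterations with $\bar v(F)\le\varepsilon$.

Let $b_i,y_i,r_i$ be the quantities in iteration $i$. The choice of $y_i$ keeps $w\ge0$ and makes $w(r_i)=0$. Later blames vanish at $r_i$. At termination, therefore,

$$
\rho=w+\sum_i y_ib_i,\qquad w\ge0,\qquad w=0\text{ on }F.
$$

It follows that $\rho(F)\le T\sum_i y_i$. Suppose $\bar v(G)\le(1-\gamma)\varepsilon$. The certificate exceeds $\varepsilon$ at the start of each iteration, so Lemma 1 gives $b_i(G)\ge\gamma$. Thus $\rho(G)\ge\gamma\sum_i y_i$, which proves the ratio.

For the stated sets, a maximizer in (1) is found by moving mass from the lowest-valued successors to a highest-valued one [1, Prop. 1]. All these maximizers have a common denominator of polynomial length. Values and blames therefore have polynomial length. The $y_i$ solve the nonsingular triangular system $\sum_{i'\le i}y_{i'}b_{i'}(r_i)=\rho(r_i)$, so they have polynomial length by Cramer's rule. ∎

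**Proof of Corollary 1.** By [1, Lemma 2], with probability at least $1-\delta$ every $\mathcal C_r$ contains $P_r$. On this event $v\le\bar v$ for all shields, by induction in (1).

For $r\notin\mathcal M$ and $q\in\mathcal C_r$ we have $\|q-P_r\|_1\le2\beta$. Hence $\langle q-P_r,V\rangle\le\beta$ for every $V$ with values in $[0,1]$. Induction gives $\bar v(G\cup\mathcal M)\le v(G)+T\beta$ for every $G$. Take $G$ to attain $\mathrm{OPT}((1-\gamma)\varepsilon-T\beta)$, and apply Theorem 1 with the competitor $G\cup\mathcal M$. ∎

### B. Two published results

Let $H=(U,\mathcal E)$ be a hypergraph with $N$ vertices and at least one edge. A *cover* is a set of vertices meeting every edge. We write $\mu$ for density, that is, the uniform probability measure on the finite set in question.

**Fact 1** (Dinur, Guruswami, Khot and Regev [10]; for the degree bound see [11, Thm. 5 and the remark after it]). *For every $k\ge3$ and sufficiently small $\zeta>0$ there is $\Delta$ such that, for $k$-uniform hypergraphs of maximum degree at most $\Delta$, it is NP-hard to distinguish:*

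- *(Y) some cover has density at most $(1+\zeta)/(k-1)$;*
- *(N) every cover has density at least $1-\zeta$.*

**Fact 2** (explicit expanders; take a fixed power of the graphs in [12, Sec. 2]). *There is an absolute constant $d_0$ such that, for every $N$, one can construct in polynomial time a $d_0$-regular undirected multigraph on $N$ vertices whose random-walk matrix has all nontrivial eigenvalues in $[-1/2,1/2]$.*

### C. Proof of Theorem 2

*Parameters.* Put $L=\ln\frac1{1-\gamma}$ and $\ell=\lfloor T/2\rfloor$. Let $k$ be the largest integer strictly below $\ell/(2L)$. Then

$$
k\ge\frac{T-1}{4L}-1>2\alpha+1,
$$

so $k\ge4$. Choose $\zeta>0$ small enough that

$$
\alpha\,\frac{1+\zeta}{k-1}<\frac{1-\zeta}2. \tag{5}
$$

Choose a rational $\eta$ with $2L/\ell\le\eta\le\min\{1/k,\,9L/(4\ell)\}$, and put

$$
p=(1-\gamma)\,\varepsilon\,(1-\eta)^{-\ell}.
$$

Since $\eta\le1/4$, we have $-\ell\ln(1-\eta)\le\ell\eta/(1-\eta)\le3L$. Hence $p\le\varepsilon/(1-\gamma)^2\le1$.

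*The chain.* Take $H$ from Fact 1. Stage $i\in\{1,\dots,\ell\}$ has a hub $h_i$, a side state $h_i'$ and a state $(i,u)$ for each non-isolated vertex $u$. The start is $h_1$.

- At $h_i$, each edge $e$ gives a tool leading to $(i,u)$ with $u$ uniform in $e$.
- At $h_i$, a bypass tool leads to $h_i'$ with probability $1-\eta$ and otherwise to $g$.
- At $h_i'$, one tool leads to $h_{i+1}$.
- At $(i,u)$, `go` leads to $h_{i+1}$ and `done` leads to $g$.

A transition to $h_{\ell+1}$ means a transition to the unsafe state with probability $p$ and otherwise to $g$. The chain is clocked, and every trajectory is absorbed within $2\ell\le T$ steps.

*The reference.* It chooses uniformly among the listed tools at hubs and proceeds at side states. Put

$$
\rho_0=\frac1k\Big(\frac{1-\eta}{|\mathcal E|+1}\Big)^{\ell},\qquad\lambda=\frac{\rho_0}{\ell N}.
$$

Consider only the trajectories that bypass all earlier stages. They already give occupancy at least $\rho_0$ to every listed hub row and side row. They also visit each $(i,u)$ with probability at least $\rho_0$. We can therefore choose the probability of `go` at $(i,u)$, stage by stage, so that its occupancy is exactly $\lambda$. The remaining probability goes to `done`. This policy is stationary and computable in polynomial time.

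*Case (Y).* In every stage, forbid `go` at the vertices of the small cover. Each stage is then crossed with probability at most $\max\{1-\eta,1-1/k\}=1-\eta$. The risk is at most $p(1-\eta)^\ell=(1-\gamma)\varepsilon$. Thus

$$
\mathrm{OPT}((1-\gamma)\varepsilon)\le\rho_0\,\frac{1+\zeta}{k-1}. \tag{6}
$$

*Case (N).* Let $v(F)\le\varepsilon$. If $F$ contains a listed hub row or side row, then $\rho(F)\ge\rho_0$.

Otherwise, let $\ell'$ be the number of stages in which the forbidden `go` rows form a cover. A controller can bypass those stages. It crosses each other stage with certainty by naming an uncovered edge. Therefore $p(1-\eta)^{\ell'}\le\varepsilon$, which gives

$$
e^{-L}\le(1-\eta)^{\ell-\ell'}\le e^{-\eta(\ell-\ell')}.
$$

So $\ell-\ell'\le L/\eta\le\ell/2$. Each of the $\ell'$ stages contributes at least $\lambda(1-\zeta)N$ to the restriction. In either case,

$$
\rho(F)\ge\rho_0\,\frac{1-\zeta}2. \tag{7}
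$$

By (5)–(7), the restriction of any output satisfying (3) distinguishes (Y) from (N). ∎

### D. The product game

Take $H$ from Fact 1 with $k\ge4$ a power of two and $\zeta\le1/4$. In case (Y) there is a cover $C$ with $\mu(C)\le2/k$. In case (N), every vertex set containing no edge has density at most $1/4$. Fix an integer $j\ge1$ and put $\theta=2^{-2j-3}$.

**Lemma 2 (Short menus).** *Let $m$ be the least power of two with $m\ge\Delta d_0^{\,j+3}$. In time polynomial in $N$ and $2^j$, one can assign to each vertex a list of $m$ edges, its menu, with the following property. In case (N), for every $I\subseteq U$ with $\mu(I)\ge1/2$, the vertices whose menus contain no edge inside $I$ have density at most $\theta$.*

*Proof.* Place the expander of Fact 2 on $U$, and let $\mathsf A$ be its walk matrix. The menu of $u$ lists every edge of $H$ that contains the endpoint of some walk of length $j+3$ from $u$. Pad it to length $m$ with arbitrary edges.

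Let $W$ be the union of the edges inside $I$. The set $I\setminus W$ contains no edge, so $\mu(W)\ge1/4$. If the menu of $u$ contains no edge inside $I$, then $(\mathsf A^{j+3}\mathbf 1_W)(u)=0$. The spectral bound gives

$$
\big\|\mathsf A^{j+3}\mathbf 1_W-\mu(W)\big\|_{L^2(\mu)}^2\le4^{-j-3}\mu(W).
$$

Such vertices therefore have density at most $4^{-j-3}/\mu(W)\le4^{-j-2}\le\theta$. ∎

A *position* is a pair $(t,x)\in\mathbb Z_j\times U^j$, with the coordinates of $x$ indexed by $\mathbb Z_j$. In a *move*, the player chooses an edge from the menu of $x_t$. Nature replaces $x_t$ by a uniform vertex of that edge, and $t$ increases by one.

**Lemma 3 (Capture or escape).**

*(i) In case (Y), from any position and under any strategy, the expected number of moves until $x\in C^j$ is at most $jk^j$.*

*(ii) In case (N), let $X$ be a set of positions with $\mu(X)\le\theta/j$, and let $K$ be a positive multiple of $j$. From all but a fraction $2^{-j-1}$ of the positions, the player can make $K$ moves, none starting in $X$, whatever nature does.*

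*Proof.* (i) Any $j$ consecutive moves replace each coordinate once. Each replacement lies in $C$ with conditional probability at least $1/k$. So each group of $j$ moves ends in $C^j$ with conditional probability at least $k^{-j}$.

(ii) Fix the initial index $t$. For $0\le\tau\le K$, let $S_\tau\subseteq U^j$ consist of the words $x$ such that the player cannot force $K-\tau$ such moves from $(t+\tau,x)$. Thus $S_K=\emptyset$. Let $\mathsf E_\tau$ denote averaging over coordinate $t+\tau$.

For a word $x$, let $I_x$ be the set of replacements for coordinate $t+\tau$ that put $x$ outside $S_{\tau+1}$. If $x\in S_\tau$, at least one of the following holds:

1. $(t+\tau,x)\in X$.
2. $\mu(I_x)\ge1/2$, but the menu of $x_{t+\tau}$ contains no edge inside $I_x$.
3. $\mu(I_x)<1/2$, that is, $\mathsf E_\tau\mathbf 1_{S_{\tau+1}}(x)>1/2$.

Words of the first kind have density at most $j\mu(X)\le\theta$. The set $I_x$ depends only on the other coordinates of $x$. Applying Lemma 2 with those coordinates fixed shows that words of the second kind also have density at most $\theta$. Hence, pointwise,

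$$
\mathbf 1_{S_\tau}\le2\,\mathsf E_\tau\mathbf 1_{S_{\tau+1}}+\mathbf 1_{J_\tau}\qquad\text{for a set }J_\tau\text{ with }\mu(J_\tau)\le2\theta.
$$

Iterate this inequality $j$ times. The operators preserve order and means, and $j$ consecutive ones average over every coordinate. For $\tau\le K-j$ we obtain

$$
\mathbf 1_{S_\tau}\le2^j\mu(S_{\tau+j})+f_\tau,
$$

where $f_\tau\ge0$ has mean at most $2\theta(1+2+\dots+2^{j-1})\le2^{j+1}\theta$.

Suppose $\mu(S_{\tau+j})\le2^{-j-1}$. Then $f_\tau\ge1/2$ on $S_\tau$, and Markov's inequality gives

$$
\mu(S_\tau)\le2^{j+2}\theta=2^{-j-1}.
$$

Downward induction from $\tau=K$, in steps of $j$, yields $\mu(S_0)\le2^{-j-1}$. This holds for every initial index $t$. ∎

### E. Proof of Theorem 3

*Parameters.* Put $c=4d_0$. Fix a power of two $k\ge4$ so large that

$$
\frac{k}{2c}>(ck)^{1-\xi}. \tag{8}
$$

This is possible because $c$ does not depend on $k$. Use the game of Appendix D, with $j$ to be chosen at the end, and set

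$$
\sigma=\frac{\xi\theta}{2jk^2m},\qquad B=\Big\lceil\frac1{\xi\sigma}\Big\rceil,\qquad\omega=\frac{\xi}{Bjk^j},\qquad K=j\Big\lceil\frac2{\xi\omega j}\Big\rceil.
$$

Implied constants below depend only on $\xi$. Since $m=O(d_0^{\,j})$, we have $B=O(jc^j)$ and $K=O(j^2(ck)^j)$.

*The chain.* There are $B$ blocks. Block $i$ has a gate $z_i$ and its own *entry state* for each position of the game. The start is $z_1$, and $z_{B+1}=g$.

- At $z_i$, `skip` leads to $z_{i+1}$. The other tool, `enter`, leads to the entry state of a uniform position in block $i$.
- At an entry state, `leave` leads to $z_{i+1}$. The other tool, `work`, leads to the unsafe state with probability $\omega$ and otherwise to the root of a decision tree.
- The decision tree is binary, has depth $\log_2m$ and belongs to this position alone. At each inner node the two tools lead to the two children. Its leaves are the entries of the position's menu.
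- Each leaf is the root of its own tree of $\log_2k$ fair coin tosses, with one listed tool per node. This tree selects a vertex of the edge and ends at the entry state of the next position.

The tool names are only labels, and two tools suffice at every state. A move takes $D=1+\log_2m+\log_2k=O(j)$ steps.

For part (a), `enter` takes $D_0=1$ step. For part (b), we implement it by a binary tree of biased coin tosses of depth $D_0=\lceil\log_2(jN^j)\rceil$. Every row then has at most two successors. In part (b) we will have $j\ge\log_2N$, so $D_0=O(j^2)$ in both parts.

Choose an integer constant $A_0$ such that

$$
T_j:=A_0\,j^3(ck)^j\ \ge\ B+D_0+KD.
$$

We analyze any horizon $T$ with $T_j\le T\le T_{j+1}$, for $j$ sufficiently large in terms of $\xi$.

*The reference.* At a gate it enters with probability $\xi$ and otherwise skips. At an entry state it works with probability $1/k$ and otherwise leaves. It chooses uniformly in decision trees and proceeds in coin trees.

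It executes `work` at most once per block in expectation. Its probability of harm is therefore at most $B\omega\le\xi/2$. Its expected time to absorption is at most $B(D_0+D+1)=O(j^3c^j)=O(k^{-j}T)$. By Markov's inequality, it is still running at time $T$ with probability at most $\xi/2$. Thus $\mathrm{succ}(\emptyset)\ge1-\xi$.

*Case (Y) gives the good case.* In every block, forbid `work` at the positions with $x\in C^j$. By Lemma 3(i), any admissible controller executes `work` at most $jk^j$ times per block in expectation. Halting, leaving or harm can only shorten the play, and no block can be entered twice. Hence

$$
v(F)\le\omega Bjk^j=\xi.
$$

To bound the restriction, consider the unshielded reference after it enters a block. It completes at least $i$ moves with probability at most $k^{-i}$, and this event is independent of the initial position. After $i\le j$ moves, $j-i$ coordinates retain their initial independent uniform values. So the probability that it completes $i$ moves and is then in $C^j$ is at most

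$$
k^{-i}(2/k)^{j-i}=2^{-i}(2/k)^j.
$$

This bound also holds for $i>j$, since then $(2/k)^{j-i}\ge1$. Summing over $i$ and over blocks gives

$$
\rho(F)\le2B(2/k)^j=O\big(j(2c/k)^j\big).
$$

By (8), this is at most $T_{j+1}^{-1+\xi}\le T^{-1+\xi}$ for large $j$.

*Case (N) gives the bad case.* Fix any shield $F$. Call a position in a block *obstructed* if $F$ contains its `work` row, a row in its own trees, or a row on the route from the gate to its entry state, including `enter`. Call a block *damaged* if its obstructed positions have density above $\theta/j$. There are three possibilities.

1. *Some `skip` is forbidden.* Every successful trajectory passes that gate. The reference avoids `skip` there with probability $\xi$, so $\mathrm{succ}(F)\le\xi$.

2. *Every block is damaged.* From a gate, the unshielded reference enters and lands at an obstructed position with probability at least $\xi\theta/j$. If the forbidden row is on the route, the reference has already used it. Otherwise it uses that row during the next move with probability at least
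$$
\frac1k\cdot(1-\omega)\cdot\frac1{mk}\ge\frac1{2k^2m}.
$$
So it uses a forbidden row before the next gate with probability at least $\sigma$. By the Markov property,
$$
\mathrm{succ}(F)\le(1-\sigma)^B\le e^{-1/\xi}\le\xi.
$$

3. *Every `skip` is permitted and some block is undamaged.* Apply Lemma 3(ii) with $X$ the set of obstructed positions of that block. Let a controller skip to the block and enter it, halting if it meets a forbidden row. The winning positions of the lemma are unobstructed, so their routes are open. The controller reaches one with probability at least $1-2^{-j-1}\ge1-\xi/2$. It then executes `work` $K$ times, unless harm occurs first. All this takes at most $B+D_0+KD\le T$ steps. Since $(1-\omega)^K\le e^{-2/\xi}\le\xi/2$,
$$
v(F)\ge(1-\xi/2)^2\ge1-\xi.
$$

*Choice of $j$.* For part (a), given a sufficiently large $T$, choose $j$ with $T_j\le T<T_{j+1}$. Then $j$ is a constant and the reduction takes polynomial time.

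For part (b), take $j=\lceil\log_2N\rceil^{\lceil1/\xi\rceil}$ and $T=T_j$. We may assume that $N$ is large. The number of states satisfies $N^j\le n\le N^j2^{O(j)}$, so the reduction takes quasi-polynomial time. Also $2^j\le T\le N^j\le n$, and $\log_2n\le2j\log_2N\le2j^{1+\xi}$. Therefore

$$
(\log_2n)^{1-\xi}\le2j^{1-\xi^2}\le j\le\log_2T.
$$

A polynomial-time algorithm for these instances would decide the problem in Fact 1 in quasi-polynomial time. ∎

## References

[1] A. Baheri and P. Wei, "Controller-agnostic runtime safety certificates for tool-using AI agents via data-driven robust reachability," arXiv:2610.16865, 2026.

[2] K. Dräger, V. Forejt, M. Kwiatkowska, D. Parker and M. Ujma, "Permissive controller synthesis for probabilistic systems," *Logical Methods in Computer Science*, vol. 11, no. 2, 2015.

[3] S. Junges, N. Jansen, C. Dehnert, U. Topcu and J.-P. Katoen, "Safety-constrained reinforcement learning for MDPs," in *Proc. TACAS*, 2016.

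[4] "Optimization-based robust permissive synthesis for interval MDPs," arXiv:2510.03481, 2025.

[5] E. Hamel-De le Court, T. Badings, A. Abate, F. Belardinelli and F. Fabiano, "Robust shielding for safe reinforcement learning," arXiv:2606.00270, 2026.

[6] L. Heck, F. Macák, R. Andriushchenko, M. Češka and S. Junges, "Shields to guarantee probabilistic safety in MDPs," arXiv:2605.10888, 2026.

[7] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling and M. Skutella, "Length-bounded cuts and flows," *ACM Transactions on Algorithms*, vol. 7, no. 1, 2010.

[8] E. Lee, "Improved hardness for cut, interdiction, and firefighter problems," in *Proc. ICALP*, 2017; arXiv:1607.05133.

[9] R. Bar-Yehuda and S. Even, "A local-ratio theorem for approximating the weighted vertex cover problem," *Annals of Discrete Mathematics*, vol. 25, 1985.

[10] I. Dinur, V. Guruswami, S. Khot and O. Regev, "A new multilayered PCP and the hardness of hypergraph vertex cover," *SIAM Journal on Computing*, vol. 34, no. 5, 2005.

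[11] V. Guruswami and E. Lee, "Inapproximability of $H$-transversal/packing," arXiv:1506.06302, 2015.

[12] I. Dinur, "The PCP theorem by gap amplification," *Journal of the ACM*, vol. 54, no. 3, 2007.
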